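# The Price of Causality in Privacy-Preserving Filtering with Diagonal Pre-Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network can publish a filtered version of its measurements with differential privacy by having each sensor pre-filter and perturb its own stream, and then post-filtering the results. When the input spectrum is known, the existing multi-input design for this architecture optimizes the error of a Wiener smoother, which cannot run in real time. This paper determines how much of that performance a real-time design can retain. For linear time-invariant mechanisms and $m$ inputs that are white in time but correlated across sensors, the worst-case ratio between the best causal and the best non-causal mean squared error is $(1+o(1))(\ln m/\pi)^2$. More generally, we obtain the asymptotically exact worst-case ratio in terms of the number of sensors, the filter length, the permitted delay and the variation of the input spectrum. The upper bounds are constructive. The lower bound comes from a ring of sensors observing a band-limited field. For Gaussian inputs and fixed privacy parameters, a gap of order $\ln^2 m$ persists for all nonlinear and time-varying mechanisms in which each sensor sanitizes its own stream without interaction.

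## I. Introduction

Monitoring systems often have to release statistics continuously while protecting the individuals who trigger their sensors. Le Ny [1], building on [2], formulates this task as the approximation of a multi-input linear filter under differential privacy [3]. The multi-input mechanisms of [1] apply a diagonal pre-filter, add Gaussian noise, and post-filter. For the zero-forcing version, which uses no model of the inputs, causality costs nothing, because the optimum is obtained from minimum-phase spectral factors. A similar fact holds for exact matrix factorizations in continual counting [4].

The Linear Mean Square (LMS) mechanism of [1, Section VI-A] lowers the error by using the input spectrum. Its pre-filter is optimized, by waterfilling or semidefinite programming, for a non-causal Wiener smoother, which is afterwards replaced by a causal filter. No guarantee is given for this replacement. The optimal causal design was left open in [5], and a recent treatment of a scalar stream formulates it as a bilinear program [6]. We ask how close *any* causal design with this architecture can come to the performance promised by the smoother.

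One might expect no substantial loss when the inputs are white in time, since future inputs are then uncorrelated with the desired output. We show that the worst-case loss is nevertheless asymptotic to $(\ln m/\pi)^2$. Correlated sensors can share the frequency axis, each reporting on a narrow band, and causality limits how well these bands can be separated.

Two lines of earlier work are closest to ours. Johannesson, Rantzer, Bernhardsson and Ghulchak [7] reduce the design of causal linear encoders and decoders to a convex problem involving $\mathcal H_1$ and $\mathcal H_2$ norms. Our Lemma 1 adapts their idea. Comparing the causal and non-causal values of such a problem is a question of *$K$-closedness* of Hardy spaces. A bounded ratio is known in the scalar case [8] and for many pairs of lattices [9], [10], which correspond here to uncorrelated sensors. It fails for general pairs of Banach spaces [11]. To our knowledge, the growth rate and its leading constant were not known for the pair needed here, an $\ell_1$ norm and a Euclidean norm in arbitrary position. Our proofs adapt analytic partitions of unity [12], Zygmund's inequality for conjugate functions [13], and Landau's kernel [14].

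The paper is organized as follows. Section II defines the problem, shows that the two-step design of [1] can be arbitrarily suboptimal, and states the main theorem. Section III converts non-causal designs into real-time ones with a guaranteed loss. Section IV constructs the matching example. Section V extends the lower bound, up to constants, to nonlinear mechanisms. Pre-filters that mix the raw streams of different sensors are outside the scope of all our results.

**Notation:** We write $\zeta=z^{-1}$ and identify a filter with $X(\zeta)=\sum_{t\in\mathbb Z}X[t]\zeta^t$ on the unit circle. Filters have real coefficients and are square integrable, but need not be causal. A filter is *stable* if it is bounded on the circle, and FIR if it has finitely many nonzero coefficients. The $i$-th column of $X$ is $X_i$, and $[X]_+=\sum_{t\ge0}X[t]\zeta^t$. An integral without a differential is the mean over the circle. The Euclidean norm is $|\cdot|$, $j=\sqrt{-1}$, and $(x)_+=\max\{x,0\}$. We set
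$$\langle X,Y\rangle=\int \mathrm{Tr}(XY^*),\qquad \|X\|_2^2=\langle X,X\rangle,\qquad \|X\|_P^2=\int\mathrm{Tr}(XPX^*).$$

## II. Problem Statement

### A. Scenario and Privacy Constraint

A stable causal filter $F\neq0$, with $m$ inputs and $p$ outputs, defines the desired signal $y=Fu$. Fix $k_1,\dots,k_m>0$. As in [1], two inputs are *adjacent* if, for each $i$, their $i$-th components differ at no more than one time, and by at most $k_i$. For $\epsilon>0$ and $0<\delta<1$, a randomized map $M$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P(M(u)\in S)\le e^\epsilon\,\mathbb P(M(u')\in S)+\delta$$
for all adjacent $u,u'$ and all measurable $S$.

An LMS mechanism forms $v=Gu+w$ and publishes $\hat y=Hv$. The pre-filter $G$ is stable, causal and diagonal, and the post-filter $H$ is stable. The noise $w$ is white and Gaussian, with covariance $\kappa^2\big(\sum_i k_i^2\|G_{ii}\|_2^2\big)I_m$. Here $\kappa=(q_\delta+\sqrt{q_\delta^2+2\epsilon})/(2\epsilon)$, where $q_\delta$ is the upper $\delta$-quantile of the standard normal law. By [1, Theorems 1 and 3], $v$ is $(\epsilon,\delta)$-differentially private.

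Performance is evaluated for a zero-mean wide-sense stationary input with known spectrum $P_u$. We say that the input has *spread* at most $\rho\ge1$ if there is a constant real matrix $R\succ0$ such that
$$R\preceq P_u(\zeta)\preceq\rho R\quad\text{on the unit circle.}\tag{1}$$
The case $\rho=1$ is that of inputs white in time, with arbitrary correlation across sensors. The rational positive definite spectra considered in [1] all have finite spread.

### B. Mechanisms with Bounded Delay

A mechanism has *delay* $D\in\{0,1,\dots,\infty\}$ if $H[t]=0$ for $t<-D$. Let $e_D$ be the infimum of the steady-state mean squared error (MSE) $\mathbb E|y_t-\hat y_t|^2$ over LMS mechanisms with delay $D$. Thus $e_0$ is the best real-time error, and $e_\infty$ is the value of the smoother problem solved in [1]. Define
$$\|X\|_{1,k}=\sum_{i=1}^m k_i\int|X_i|,\qquad J(X)=\|F-X\|_{P_u}^2+\kappa^2\|X\|_{1,k}^2 .\tag{2}$$

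**Lemma 1.** *We have $e_D=\inf\{J(X): X[t]=0\text{ for }t<-D\}$, and the infimum can be restricted to FIR filters.*

*Proof.* The last claim follows from the continuity of $J$ for $\|\cdot\|_2$. The MSE of a mechanism is
$$\|F-HG\|_{P_u}^2+\kappa^2\Big(\sum_i k_i^2\|G_{ii}\|_2^2\Big)\|H\|_2^2,$$
which is at least $J(HG)$ by the Cauchy–Schwarz inequality.

Conversely, let $X$ be FIR and satisfy the delay constraint. For $\eta>0$, let $G_{ii}$ be the minimum-phase spectral factor of $(|X_i|+\eta)/k_i$, and let $H_i=X_i/G_{ii}$. Both $G_{ii}$ and its inverse are stable and causal, so the mechanism has delay $D$. Moreover $HG=X$, $\|H\|_2^2\le\|X\|_{1,k}$, and $\sum_i k_i^2\|G_{ii}\|_2^2=\|X\|_{1,k}+\eta\sum_i k_i$. Let $\eta\to0$. ∎

The joint design is therefore a convex problem. It can improve on the two-step procedure of [1] by an arbitrary factor.

**Example 1.** Take $m=p=k_1=1$, $P_u=1$ and $F=1/(1-a\zeta)$ with $0<a<1$. Normalize $\|G\|_2=1$. Waterfilling prescribes $|G|^2=x^\star:=(\lambda|F|-\kappa^2)_+$, with $\int x^\star=1$. If $x^\star>0$ almost everywhere, then $\lambda\int|F|=1+\kappa^2$, and evaluation at $\zeta=-1$ gives $\lambda\ge\kappa^2$. This is impossible for $a$ close to $1$, because $\int|F|$ has order $\ln\frac1{1-a}$. Hence $x^\star$ vanishes on an arc and has no causal spectral factor, so it must be approximated.

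For a causal $G$, let $B$ be $G$ divided by the minimum-phase factor of $|G|^2+\kappa^2$. Since $[F\overline B]_+=B(a)F$, the causal Wiener filter has error
$$\|F\|_2^2-\|[F\overline B]_+\|_2^2=\frac{1-B(a)^2}{1-a^2}.$$
Now $|B|\le\min\{1,|G|/\kappa\}$, and $\ln|B(a)|$ is at most the Poisson integral of $\ln|B|$. Thus $B(a)\to0$ whenever $|G|^2\to x^\star$ in measure. As the prescription is implemented more accurately, the error tends to $1/(1-a^2)$, the error of publishing zero. In contrast, $e_0\le J(F)=O(\kappa^2\ln^2\frac1{1-a})$ as $a\to1$.

### C. The Price of Causality

**Definition 1.** Let $\Gamma(m,n,D,\rho)$ be the supremum of $e_D/e_\infty$ over all $p$, all $k_i>0$, all inputs of spread at most $\rho$, and all $F$ with $m$ inputs and $F[t]=0$ for $t>n$. Here $D$ is finite, and $n=\infty$ allows every stable causal $F$.

Throughout, we write
$$d=D+1,\qquad \nu=\min\{m,\lceil n/d\rceil\},\qquad C_\rho=\frac{(1+\rho)^2}{4\rho}.$$

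**Theorem 1.** *As $\nu\to\infty$, uniformly in all other parameters,*
$$\Gamma(m,n,D,\rho)=(1+o(1))\max\Big\{C_\rho,\ \frac{\ln^2\nu}{\pi^2}\Big\}.\tag{3}$$
*For every $m\ge2$, $\Gamma(m,n,D,\rho)$ is within universal constant factors of $\rho+\ln^2(1+\nu)$. The lower bounds hold already for single-output FIR filters.*

The proof is completed at the end of Section IV.

## III. From Smoothers to Real-Time Mechanisms

Given a non-causal $X$, we look for a linear operator $\mathcal T$ such that $\mathcal TF=F$ and $\mathcal TX$ satisfies the delay constraint. Then $F-\mathcal TX=\mathcal T(F-X)$, and the two terms of (2) can be bounded separately.

### A. Effect of the Input Spectrum

The following lemma is a form of Wielandt's inequality [15].

**Lemma 2.** *Assume (1). Let $\mathcal T^2=\mathcal T$, and suppose that $\mathcal T$ has operator norm at most $\cosh\gamma$ for $\|\cdot\|_R$, where $\gamma\ge0$. Then its operator norm for $\|\cdot\|_{P_u}$ is at most $e^\gamma\sqrt{C_\rho}$.*

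*Proof.* We may assume $\mathcal T\ne0,I$. For either Hilbert norm, let $c$ be the supremum of the cosine of the angle between $x$ in the range and $x'$ in the kernel of $\mathcal T$. We have $\mathcal T(x+x')=x$ and $(2\mathcal T-I)(x+x')=x-x'$. Optimizing over the lengths of $x$ and $x'$ gives
$$\|\mathcal T\|^2=\frac1{1-c^2},\qquad\|2\mathcal T-I\|^2=\frac{1+c}{1-c}.$$
Hence $\|\mathcal T\|=\cosh\ln\|2\mathcal T-I\|$. By (1), changing the norm multiplies $\|2\mathcal T-I\|$ by at most $\sqrt\rho$. Finally, $\cosh(\gamma+\frac12\ln\rho)\le e^\gamma\cosh(\frac12\ln\rho)=e^\gamma\sqrt{C_\rho}$. ∎

The factor $C_\rho$ is unavoidable, because one sensor may see a delayed copy of another.

**Example 2.** Let $u_1$ and $\xi$ be independent white signals of unit variance. Set $u_{2,t}=c\,u_{1,t-d}+\sqrt{1-c^2}\,\xi_t$ with $c=(\rho-1)/(\rho+1)$. The eigenvalues of $P_u$ are $1\pm c$, so (1) holds. Take $F=[1,\ 0]$, $k_1=1/\eta$ and $k_2=\eta$. The choice $X=[0,\ c\zeta^{-d}]$ gives $e_\infty\le1-c^2+\kappa^2\eta^2$.

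Among the input samples up to time $t+D$, only $u_{1,t}$ is correlated with $y_t$. Under the delay constraint we therefore have
$$J(X)\ge(1-X_1[0])^2+\kappa^2X_1[0]^2/\eta^2\ge(1+\eta^2/\kappa^2)^{-1}.$$
As $\eta\to0$, the resulting lower bound on $e_D/e_\infty$ tends to $1/(1-c^2)=C_\rho$. Adding independent white inputs that $F$ ignores changes neither error. Hence $\Gamma\ge C_\rho$ whenever $m\ge2$.

### B. Filters of Finite Length

Let $a_t=4^{-t}\binom{2t}{t}$ and $\Lambda_N=\sum_{t=0}^Na_t^2$. These are Landau's constants [14], which also arise in continual counting [4]. Stirling's formula gives $\Lambda_N=\frac1\pi\ln(N+1)+O(1)$.

**Theorem 2.** *Assume (1), let $F[t]=0$ for $t>n$, and set $N=\lceil n/d\rceil$. Then, for any number of inputs,*
$$e_D\le\max\{C_\rho,\Lambda_N^2\}\,e_\infty .$$

*Proof.* Consider the kernel
$$\Phi(\zeta)=\Big(\sum_{t=0}^Na_t\zeta^{td}\Big)^2\cdot\frac1d\Big|\sum_{t=0}^{d-1}\zeta^t\Big|^2 .$$
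Since $(\sum_{t\ge0}a_t\zeta^t)^2=1/(1-\zeta)$, the coefficients of the first factor lie in $[0,1]$ and equal $1$ at $0,d,\dots,Nd$. The second factor interpolates them linearly between multiples of $d$. Thus $0\le\Phi[t]\le1$, $\Phi[t]=1$ for $0\le t\le n$, and $\Phi[t]=0$ for $t<-D$. Parseval's identity gives $\int|\Phi|=\Lambda_N$.

Set $(\mathcal TX)[t]=\Phi[t]X[t]$. Then $\mathcal TF=F$ and $\mathcal TX$ satisfies the delay constraint. Because $\mathcal T$ is convolution with $\Phi$ on the circle, $\|\mathcal TX\|_{1,k}\le\Lambda_N\|X\|_{1,k}$.

Also, $\mathcal T$ is the average over $s\in(0,1)$ of the projections that keep the coefficients with $\Phi[t]>s$. These projections are orthogonal for $\|\cdot\|_R$. Lemma 2 with $\gamma=0$ gives $\|F-\mathcal TX\|_{P_u}^2\le C_\rho\|F-X\|_{P_u}^2$, and Lemma 1 concludes the proof. ∎

For white inputs, a delay $D\ge n-1$ thus brings the error within a factor $\Lambda_1^2=25/16$ of $e_\infty$.

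### C. General Filters

Without a bound on the length of $F$, we let $\mathcal T$ depend on $X$. We first need a vector-valued version of Zygmund's inequality that retains the sharp exponent.

**Lemma 3.** *Let $\psi$ be a measurable $\mathbb C^p$-valued function on the circle with $|\psi|\le1$. For every $s\ge2$,*
$$\int\Big(|[\psi]_+|-\frac32-\frac s\pi\Big)_+\le3se^{-s}\int|\psi|^2 .$$

*Proof.* Let $\alpha$ be the harmonic extension to the disc of $(\mathrm{Re}\,\psi,\mathrm{Im}\,\psi)\in\mathbb R^{2p}$, so that $|\alpha|\le1$. Let $\beta$ be its harmonic conjugate, with $\beta(0)=0$. The conjugate function $\tilde\psi$ satisfies $|\tilde\psi|=|\beta|$ and $2[\psi]_+=\psi+\psi[0]+j\tilde\psi$. Hence $|[\psi]_+|\le1+|\beta|/2$.

The function $f=\sum_{l=1}^{2p}(\alpha_l+j\beta_l)^2$ is analytic. Write it pointwise as $f=(x+jy)^2$, with $x$ real and $y\ge0$. Then
$$x^2-y^2=|\alpha|^2-|\beta|^2,\qquad x^2+y^2\le|\alpha|^2+|\beta|^2 .$$
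It follows that $|x|\le|\alpha|\le1$ and $|\beta|\le1+y$.

Fix $0<c<\pi/2$. Since the cosine is even, $\cos(c\sqrt f)$ is analytic. Its real part $\cos(cx)\cosh(cy)$ is positive, and is at most $1$ at the origin. The mean value property and Fatou's lemma give $\int\cos(cx)\cosh(cy)\le1$. Therefore
$$\cos c\int(\cosh(cy)-1)\le\int(1-\cos(cx))\le\frac{c^2}2\int|\psi|^2 .$$

Put $y_0=2s/\pi$. The integrand in the lemma is at most $\frac12(y-y_0)_+$, and convexity gives $\cosh(cy)-1\ge c\sinh(cy_0)(y-y_0)_+$. The integral in the lemma is thus at most
$$\frac{c}{4\cos c\,\sinh(cy_0)}\int|\psi|^2 .$$
Take $c=\frac\pi2(1-1/s)$. Then $\cos c\ge1/s$ and $\sinh(cy_0)=\sinh(s-1)\ge0.15\,e^s$, which proves the claim. ∎

Set $\ell=9+\sqrt{\ln m}$, $s=\ln m+2\ell$, and
$$A_m=\frac{(\ell+1)(3/2+s/\pi)+6s}{\ell-8},\qquad B_m=\exp\Big(\operatorname{arcosh}\frac{\ell+1}{\ell-8}\Big).$$
As $m\to\infty$, we have $A_m=\frac1\pi\ln m+O(\sqrt{\ln m})$ and $B_m\to1$.

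**Theorem 3.** *Assume (1). For every stable causal $F$ with $m$ inputs and any number of outputs,*
$$e_0\le\max\{B_m^2C_\rho,\ A_m^2\}\,e_\infty .$$

*Proof.* By Lemma 1 and continuity, it suffices to convert a nonzero FIR filter $X$. Let $\mu=\sum_ik_i|X_i|$, which is positive almost everywhere. We use causal windows to separate the frequencies at which $\mu$ has very different sizes, and take causal parts window by window.

*Step 1: the windows.* Let $h$ be the causal filter with $\mathrm{Re}\,h=\sqrt\mu$ on the circle. It has real coefficients because $\mu$ is even. We have $\mathrm{Re}\,h>0$ in the disc, and
$$\mu\le|h|^2,\qquad\int|h|^2\le2\|X\|_{1,k}.\tag{4}$$
For $\mathrm{Re}\,x\ge0$, define
$$\varphi(x)=\Big(\frac{x}{1+x}\cdot\frac{e^\ell}{e^\ell+x}\Big)^2,\qquad\text{so that}\quad|\varphi(x)|\le\min\{1,\ |x|^2,\ e^{2\ell}|x|^{-2}\}.$$
For $\lambda>0$, the filter $\theta_\lambda=\varphi(h/\lambda)$ is causal and $|\theta_\lambda|\le1$. The bound on $\varphi$ gives, almost everywhere on the circle,
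$$\int_0^\infty|\theta_\lambda|\frac{d\lambda}\lambda\le\ell+1,\qquad\int_0^\infty\lambda^2|\theta_\lambda|^2\frac{d\lambda}\lambda\le|h|^2,\qquad|\theta_\lambda|\,\mu\le e^{2\ell}\lambda^2 .\tag{5}$$
Rotating the ray of integration by Cauchy's theorem shows that
$$\int_0^\infty\theta_\lambda^2\,\frac{d\lambda}\lambda=\int_0^\infty\varphi(x)^2\frac{dx}x=:c_\ell ,\tag{6}$$
a constant independent of $\zeta$. On $[1,e^\ell]$ we have $\varphi(x)^2\ge1-4/x-4xe^{-\ell}$. Hence $c_\ell\ge\ell-8$.

*Step 2: the projection.* Define
$$\mathcal TY=\frac1{c_\ell}\int_0^\infty\theta_\lambda\,[\theta_\lambda Y]_+\,\frac{d\lambda}\lambda ,$$
in the weak sense that, for all square integrable $Z$,
$$\langle\mathcal TY,Z\rangle=\frac1{c_\ell}\int_0^\infty\big\langle\theta_\lambda Y,\,[\overline{\theta_\lambda}Z]_+\big\rangle\frac{d\lambda}\lambda .\tag{7}$$
By the Cauchy–Schwarz inequality and (5), this integral converges absolutely, and $\mathcal T$ has norm at most $(\ell+1)/(\ell-8)$ for $\|\cdot\|_2$. The same bound holds for $\|\cdot\|_R$, since $\mathcal T$ commutes with right multiplication by $R^{1/2}$.

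The filter $\mathcal TY$ is always causal with real coefficients, and (6) shows that $\mathcal TY=Y$ for causal $Y$. Thus $\mathcal T^2=\mathcal T$ and $\mathcal TF=F$. Lemma 2 gives
$$\|F-\mathcal TX\|_{P_u}^2\le B_m^2C_\rho\|F-X\|_{P_u}^2 .\tag{8}$$

*Step 3: the noise term.* Choose $Z_i$ with $|Z_i|\le1$ and $\langle\mathcal TX_i,Z_i\rangle=\int|\mathcal TX_i|$. Put $Y_{i\lambda}=[\overline{\theta_\lambda}Z_i]_+$ and $M=3/2+s/\pi$. We use $|Y_{i\lambda}|\le M+(|Y_{i\lambda}|-M)_+$ in (7). The first and third bounds in (5) give
$$c_\ell\|\mathcal TX\|_{1,k}\le M(\ell+1)\|X\|_{1,k}+\int_0^\infty e^{2\ell}\lambda^2\Big(\sum_{i=1}^m\int(|Y_{i\lambda}|-M)_+\Big)\frac{d\lambda}\lambda .$$
By Lemma 3, the sum in parentheses is at most $3mse^{-s}\int|\theta_\lambda|^2$. Since $me^{2\ell-s}=1$, the second bound in (5) and then (4) show that the last term is at most $3s\int|h|^2\le6s\|X\|_{1,k}$.

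Hence $\|\mathcal TX\|_{1,k}\le A_m\|X\|_{1,k}$. Together with (8) and Lemma 1, this proves the theorem. ∎

## IV. A Matching Example on a Ring of Sensors

### A. The Inputs and the Desired Filter

Place $m$ sensors at the angles $\vartheta_i=2\pi i/m$, and let $N$ be even with $2\le N<m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the vectors $(\cos l\vartheta_i)_i$ and $(\sin l\vartheta_i)_i$, $0\le l\le N/2$. The input is
$$u_t=\sigma\,\Pi g_t+\sigma_0\,\xi_t,\tag{9}$$
where $\sigma,\sigma_0>0$ and all $g_t,\xi_t$ are independent $\mathcal N(0,I_m)$ vectors. It consists of a spatially band-limited field and independent local fluctuations. It is white, with covariance $R=\sigma^2\Pi+\sigma_0^2I_m$. Only this covariance is used in the present section.

Write $\mathbf c_l$ for the row vector $(\cos l\vartheta_i)_i$. Then $m/2\le|\mathbf c_l|^2\le m$, and
$$\mathbf c_l\Pi=\mathbf c_l\ \text{ if }|l|\le N/2,\qquad\mathbf c_l\Pi=0\ \text{ if }N/2<|l|<m-N/2 .\tag{10}$$
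To a scalar FIR filter $V$ we associate the $1\times m$ filter $V^\sharp=\sum_sV[s]\,\mathbf c_{s-N/2}\,\zeta^{sd}$. Expanding the cosine gives
$$|V_i^\sharp(\zeta)|\le\tfrac12|V(\zeta^de^{j\vartheta_i})|+\tfrac12|V(\zeta^de^{-j\vartheta_i})| .\tag{11}$$
Coupling rotations in frequency with rotations of the coordinates is a familiar source of counterexamples for vector-valued Hardy spaces, cf. [11].

The desired filter is
$$F=\frac1m\sum_{s=0}^N\mathbf c_{s-N/2}\,\zeta^{sd}.\tag{12}$$
It adds up spatial Fourier coefficients of the input at staggered delays. Note that $\|F\|_2^2\le(N+1)/m\le1$.

### B. Performance with a Long Delay

**Lemma 4.** *For the system (9), (12), with $\bar k=\frac1m\sum_ik_i$,*
$$e_\infty\le e_{md}\le2\sigma_0^2+\frac{\kappa^2\bar k^2}{1-N/m}.$$

*Proof.* Put $q=m-N$ and take the de la Vallée Poussin kernel
$$V=\frac1q\Big(\sum_{s=0}^{m-1}\zeta^s\Big)\Big(\sum_{s=0}^{q-1}\zeta^{-s}\Big).$$
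Its coefficients lie in $[0,1]$, equal $1$ for $0\le s\le N$, and vanish unless $N-m<s<m$. The Cauchy–Schwarz inequality gives $\int|V|\le\sqrt{m/q}$.

Let $X=V^\sharp/m$, which satisfies the constraint for delay $md$. By (11), $\|X\|_{1,k}\le\bar k\sqrt{m/q}$. By (10), $(F-X)\Pi=0$. The filter $F-X$ has fewer than $2m$ nonzero coefficients, each of squared norm at most $1/m$. Hence $\|F-X\|_R^2\le2\sigma_0^2$, and Lemma 1 applies. ∎

### C. Lower Bound under the Delay Constraint

The lower bound is certified by a bounded filter whose causal coefficients lie in the range of $\Pi$.

**Lemma 5.** *For every integer $r$ with $1\le r\le N$, there is a $1\times m$ FIR filter $\psi$ such that:*

1. *$\psi[t]=0$ unless $t$ is a multiple of $d$ and $|t|\le(N+r-1)d$;*
2. *$\psi[t]\Pi=\psi[t]$ for $t\ge0$;*
3. *$|\psi_i|\le1+\min\{1,\ 2/(r|\sin\vartheta_i|)\}\le 2$ on the circle;*
4. *$\langle F,\psi\rangle\ge b:=\frac1\pi(\ln(N/r)-1)$.*

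*Proof.* Set $\psi=2\Psi^\sharp$, where
$$\Psi=S\cdot\frac1r\sum_{l=1}^r\zeta^{-l},\qquad S=\frac1\pi\sum_{0<|s|<N}\Big(1-\frac{|s|}N\Big)\frac{\zeta^s}s .$$
Property 1 is immediate. Property 2 follows from (10), because $\Psi[s]=0$ for $s\ge N$.

The function $S(e^{jx})$ is a Fejér mean of the sawtooth $j(1-x/\pi)$, $0<x<2\pi$. Hence $|S|\le1$, and
$$|\Psi(e^{jx})|\le\min\{1,\ 1/(r|\sin(x/2)|)\}.$$
At least one of the two numbers $|\sin\frac{x\pm\vartheta_i}2|$ is at least $\frac12|\sin\vartheta_i|$. Property 3 now follows from (11).

Finally, $\Psi[s]\ge0$ for $s\ge0$, so
$$\langle F,\psi\rangle=\frac2m\sum_{s=0}^N\Psi[s]\,|\mathbf c_{s-N/2}|^2\ge\sum_{s\ge0}\Psi[s]=\frac1{\pi r}\sum_{l=1}^r\sum_{s=l}^{N-1}\Big(\frac1s-\frac1N\Big)\ge b .\qquad∎$$

**Theorem 4.** *As $\nu\to\infty$, we have $\sqrt{\Gamma(m,n,D,1)}\ge\frac1\pi\ln\nu-O(\ln\ln\nu)$, with a universal implied constant.*

*Proof.* Let $N$ be the largest even integer not exceeding $\nu/\ln\nu$, and let $r=\lceil\ln^2\nu\rceil$. For large $\nu$ we have $r\le N$, $Nd\le n$ and $b>0$. Choose
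$$k_i=1+\min\{1,\ 2/(r|\sin\vartheta_i|)\},$$
so that $|\psi_i|\le k_i$.

Suppose $X[t]=0$ for $t<-D$. By property 1, $F-X$ is orthogonal to $\psi-[\psi]_+$. Properties 2–4 and $\|\psi\|_2\le2\sqrt m$ then give
$$b\le\langle X,\psi\rangle+\langle(F-X)\Pi,[\psi]_+\rangle\le\|X\|_{1,k}+\frac{2\sqrt m}\sigma\|F-X\|_R .$$
Hence $e_D\ge b^2/(\kappa^{-2}+4m\sigma^{-2})$, by the Cauchy–Schwarz inequality and Lemma 1. Combining this with Lemma 4, and letting $\sigma\to\infty$ and $\sigma_0\to0$, we obtain
$$\sqrt{\Gamma(m,n,D,1)}\ge\frac{b\sqrt{1-N/m}}{\bar k}.\tag{13}$$

The distance from $\vartheta_i$ to $\pi\mathbb Z$ is $l\pi/m$ for an integer $l$, and then $|\sin\vartheta_i|\ge2l/m$. Each $l$ occurs for at most four sensors. Therefore
$$\bar k\le1+\frac4m\Big(1+\sum_{l=1}^m\min\Big\{1,\frac m{rl}\Big\}\Big)\le1+\frac{4(2+\ln r)}r .$$
Since $N/m\le1/\ln\nu$ and $b=\frac1\pi\ln\nu-O(\ln\ln\nu)$, the claim follows from (13). ∎

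*Proof of Theorem 1.* The lower bounds follow from Example 2 and Theorem 4, since $\Gamma$ is nondecreasing in $\rho$. For the upper bounds, use Theorem 2 if $\nu=\lceil n/d\rceil$, and Theorem 3 together with $e_D\le e_0$ if $\nu=m$. The statement for all $m\ge2$ uses in addition $\rho/4\le C_\rho\le\rho$. ∎

## V. Nonlinear and Time-Varying Mechanisms

The gap of order $\ln^2m$ is not caused by linearity or by the use of Gaussian noise. In this section signals start at time $0$.

**Definition 2.** In a *distributed mechanism with delay $D$*, sensor $i$ emits at time $t$ a message $v_{i,t}$. This message is a measurable function of $u_{i,0},\dots,u_{i,t}$ and of the sensor's own random seed. The seeds are independent of each other and of the input. The output $\hat y_t$ is a measurable function of all messages up to time $t+D$. The mechanism is $(\epsilon,\delta)$-private if the map $u\mapsto v$ is $(\epsilon,\delta)$-differentially private.

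This class contains the LMS mechanisms. It also contains the decision-feedback mechanisms of [1, Section VI-B] with diagonal pre-filters and delay $D$. Put
$$\chi=2\ln\frac{\cosh(\epsilon/2)}{1-\delta}\le\frac{\epsilon^2}4+2\ln\frac1{1-\delta}.$$

**Theorem 5.** *Let $m\ge11$ and $k_1=\dots=k_m=1$. Consider the Gaussian input (9) and the filter (12), with $N=2\lfloor m/4\rfloor$, $\sigma_0=1$ and $\sigma=2\sqrt{m/\chi}$. Then $e_{md}\le2+2\kappa^2$. In contrast, every $(\epsilon,\delta)$-private distributed mechanism with delay $D$ satisfies*
$$\liminf_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E(y_t-\hat y_t)^2\Big)^{1/2}\ge\frac{\ln(m/11)}{35\sqrt\chi}-1 .$$

*Proof.* The first claim is Lemma 4. For the second, we bound one correlation from below by accuracy and from above by privacy, as in fingerprinting arguments [16].

Take $\psi$ from Lemma 5 with $r=1$. Since $N\ge m/4$, we have $b\ge\frac1\pi\ln(m/11)$. Put $t_0=Nd$, and let sums over $t$ run over $t_0\le t<t_0+T$. Write $\|Z\|=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$. Define
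$$\mathcal E_T=\frac1T\sum_t\|y_t-\hat y_t\|^2,\qquad\Sigma=\sum_t\sum_\tau\mathbb E\big[\hat y_t\,\psi[\tau]\,\xi_{t-\tau}\big].$$
We may assume that $\mathcal E_T$ is finite.

*Step 1: accuracy.* If $\tau<0$ and $\psi[\tau]\ne0$, then $t-\tau>t+D$. In that case $\xi_{t-\tau}$ is independent of $\hat y_t$, and the term vanishes. Thus $\Sigma=\sum_t\mathbb E[\hat y_t\alpha_t]$, where we set
$$\alpha_t=\sum_{\tau\ge0}\psi[\tau]\xi_{t-\tau},\qquad\beta_t=\frac1\sigma\sum_{\tau\ge0}\psi[\tau]g_{t-\tau}.$$
By property 2, the centered Gaussian variable $\alpha_t-\beta_t$ is uncorrelated with $u$. It is therefore independent of $\hat y_t-y_t$. Hence
$$\mathbb E[\hat y_t\alpha_t]=\mathbb E[y_t\alpha_t]+\mathbb E[(\hat y_t-y_t)\beta_t].$$
The first term is $\langle F,\psi\rangle$, and $\|\beta_t\|\le2\sqrt m/\sigma=\sqrt\chi$. We obtain
$$\Sigma\ge T\big(b-\sqrt{\chi\,\mathcal E_T}\big).\tag{14}$$

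*Step 2: the privacy budget.* Let $\mathrm{hel}(Q,Q')$ be the $L^2$ distance between the square roots of the densities of two laws $Q,Q'$. The affinity $1-\mathrm{hel}^2/2$ is multiplicative for product laws. For all $x,x'\ge0$,
$$\min\{x,e^\epsilon x'\}+\min\{x',e^\epsilon x\}\le2\cosh(\epsilon/2)\sqrt{xx'} .$$
Apply this to the densities of $v$ under two adjacent inputs. By privacy, each minimum integrates to at least $1-\delta$. The affinity is thus at least $e^{-\chi/2}$.

Let $Q_i^x$ be the law of the message sequence $v_i$ when sensor $i$ has input stream $x$. Let $\eta_i$ be the supremum of $\mathrm{hel}(Q_i^x,Q_i^{x'})$ over streams that differ at one time by at most $1$. Choosing one such pair for each sensor produces adjacent inputs. Hence $\prod_i(1-\eta_i^2/2)\ge e^{-\chi/2}$, and
$$\sum_i\eta_i^2\le\chi .\tag{15}$$

*Step 3: a single sensor.* We claim that every square integrable function $W$ of $(g,v_i)$ satisfies
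$$|\mathbb E[W\xi_{i,s}]|\le5\eta_i\|W\|\quad\text{for all }s\ge0.\tag{16}$$
Let $x=u_i$. Obtain $x'$ from $x$ by replacing $\xi_{i,s}$ with an independent copy $\xi'_{i,s}$, and put $\Delta=\xi_{i,s}-\xi'_{i,s}\sim\mathcal N(0,2)$. Let $f_1(g,x)$ and $f_2(g,x)$ be the mean and the root mean square of $W(g,\cdot)$ under $Q_i^x$. By symmetry,
$$\mathbb E[W\xi_{i,s}]=\tfrac12\,\mathbb E\big[\Delta\,(f_1(g,x)-f_1(g,x'))\big].$$
Factoring the difference of the densities and applying the Cauchy–Schwarz inequality gives
$$|f_1(g,x)-f_1(g,x')|\le\mathrm{hel}(Q_i^x,Q_i^{x'})\,\big(f_2(g,x)+f_2(g,x')\big).$$
The triangle inequality bounds this Hellinger distance by $(1+|\Delta|)\eta_i$. Both $f_2$ terms have norm $\|W\|$, and $\|\,|\Delta|+\Delta^2\|\le\sqrt2+\sqrt{12}<5$. This proves (16).

*Step 4: summing over the sensors.* Given $g$, the pairs $(\xi_i,v_i)$ are independent across $i$. Define
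$$Z_{i,t}=\mathbb E[\hat y_t\mid g,v_i]-\mathbb E[\hat y_t\mid g].$$
For fixed $t$, these are the projections of $\hat y_t$ onto mutually orthogonal subspaces, all orthogonal to the functions of $g$. Moreover $y_t-\mathbb E[y_t\mid g]=(F\xi)_t$ has norm at most $1$. Bessel's inequality gives $\sum_i\|Z_{i,t}\|^2\le(\|\hat y_t-y_t\|+1)^2$, and so
$$\sum_{i,t}\|Z_{i,t}\|^2\le T\big(\sqrt{\mathcal E_T}+1\big)^2 .\tag{17}$$

Given $(g,v_i)$, the sequence $\xi_i$ is independent of $\hat y$. Hence $\mathbb E[\hat y_t\xi_{i,s}]=\mathbb E[Z_{i,t}\xi_{i,s}]$, and
$$\Sigma=\sum_{i,s}\mathbb E[W_{i,s}\xi_{i,s}],\qquad W_{i,s}=\sum_t\psi_i[t-s]Z_{i,t}.$$
Only $0\le s<T+2t_0$ contribute. Since $|\psi_i|\le2$, Parseval's identity gives $\sum_sW_{i,s}^2\le4\sum_tZ_{i,t}^2$. By (15)–(17) and the Cauchy–Schwarz inequality,
$$\Sigma\le5\sum_{i,s}\eta_i\|W_{i,s}\|\le10\sqrt{\chi\,T(T+2t_0)}\,\big(\sqrt{\mathcal E_T}+1\big).$$
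Comparing with (14) yields $b\le11\sqrt\chi\,(\liminf_T\sqrt{\mathcal E_T}+1)$. The theorem follows because $11\pi<35$. ∎

## VI. Conclusion

For mechanisms with diagonal pre-filters, optimizing the causal filters jointly can improve the LMS design of [1] by an arbitrary factor. Theorem 1 gives the limit of this improvement relative to the smoother: for white inputs, the worst-case remaining loss is asymptotic to $(\ln m/\pi)^2$. Nonlinear distributed processing does not remove this order of growth, whereas for FIR filters a delay equal to the filter length reduces the loss to at most $25/16$. We leave open the price of causality for pre-filters that combine raw streams, and for protocols with feedback to the sensors.
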